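\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ex}[1]{\langle #1\rangle}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\av}{\mathcal{M}_T}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf An Exact Small Gain Condition for Quantum Systems\\
with Structured Nonlinear Dynamic Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the exact robust mean square stability margin of a linear quantum system whose Hamiltonian couples it to unknown nonlinear quantum dynamics. The interconnection is assumed to be well posed. The uncertainty may have any finite number of modes, with any linear coupling operator, and is subject to one or several quantum stochastic integral quadratic constraints. Under a weak bound on the mean second derivative of the perturbation Hamiltonian, a scaled strict bounded real condition is sufficient for robust stability. It is also necessary, provided that the offset in the constraints exceeds an explicit threshold, which is zero when the perturbation is expressed in terms of the annihilation operators. If the transfer function from the uncertainty to the output fields is left invertible, the same result holds without any bound on the second derivative. Examples show that this invertibility assumption cannot simply be omitted, and that the earlier small gain condition for dynamic uncertainties is not sufficient as stated. For an optical parametric amplifier, the admissible intensity is increased by a factor of up to two.
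\end{abstract}

\section{Introduction}\label{sec:intro}
Open quantum systems in feedback control are commonly specified by a scattering matrix $S$, a vector of coupling operators $L$ and a Hamiltonian $H$; e.g., see \cite{JG}. A linear $L$ and a quadratic $H$ give a linear quantum system, for which $H^\infty$ methods are available \cite{JNP}. Such a model neglects nonlinear effects and additional modes, and so it is important to know how large these can be before stability is lost.

The papers \cite{PUJ1,PUJ2} give small gain conditions for static perturbations of the Hamiltonian, and \cite{POPA} allows the perturbation to depend on several variables. Popov conditions are given in \cite{JPU,PKerr}, perturbations in Weyl form are treated in \cite{SVP}, and cost bounds are derived in \cite{XPD}. Also, \cite{DJ} proves a small gain theorem for systems connected by fields. These papers give sufficient conditions.

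The closest work to ours is the paper \cite{P13} of Petersen. There, the perturbation Hamiltonian $f$ depends on a scalar variable $z$ of the nominal system and on additional modes, so that the uncertainty is dynamic. Two quantum stochastic integral quadratic constraints (QSIQCs) are imposed. The first bounds the gain from $z$ to $\partial f/\partial z$ by $1/\gamma$, in one operator ordering only. The second bounds the mean square of $\partial^2f/\partial z^2$. Theorem~1 of \cite{P13} asserts robust stability when the nominal system is stable and a certain scalar transfer function has $H^\infty$ norm less than $\gamma/2$.

Our main result improves on this theorem in three ways, for well posed systems. First, $z$ may be a vector of non-commuting operators, divided into blocks which have separate QSIQCs. Second, our condition is necessary as well as sufficient. Necessity refers to the class in which the additional modes and their linear coupling operator are unknown, and requires the offset in the QSIQCs to exceed an explicit threshold. Third, the constraint on the second derivative is weakened in all cases, and is removed when the transfer function from the uncertainty to the output fields is left invertible. Its removal does not reduce the stability margin.

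The second derivative enters the argument of \cite{P13} through an operator ordering term. We cancel this term by adding to the Lyapunov operator a quadratic form in the error of an observer driven by the output fields. The observer is used only in the proof. This step relies on the non-demolition property of output fields \cite{BHJ}, and on ideas from the geometric theory of high gain observers \cite{Wil,TSH}. For classical systems, the exactness of constant scalings is due to Megretski and Treil \cite{MT} and Shamma \cite{Sha}, and Lemma~\ref{L4} below is a version of their argument. The new task in the quantum case is to produce the destabilizing uncertainty from a Hamiltonian, with its back-action and noise accounted for in the QSIQCs. To make this Hamiltonian time independent, we use the clock variable of Howland \cite{How}.

Our condition involves the full doubled-up transfer function, which appears in \cite[Theorem~3]{PUJ1} for static quadratic perturbations. The condition of \cite{P13} involves only one of its entries, and we give an example in which that condition holds but the system is unstable. We also show that our theorem covers every case in which the Lyapunov operator required in \cite{P13} exists. A second example concerns the invertibility assumption, and a third revisits the optical parametric amplifier (OPA) of \cite{P13}.

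\section{Quantum Systems with Structured Nonlinear Dynamic Uncertainties}\label{sec:systems}
We follow the notation of \cite{P13}. Thus $^*$ is the operator adjoint, $^\#$ is the entrywise adjoint or complex conjugate, and $^\dagger$ is the transpose of $^\#$. The sizes of the matrices
\[
J=\mat{I&0\\0&-I},\quad \Sigma=\mat{0&I\\I&0},\quad
\Theta=\mat{0&I\\-I&0},\quad \Lambda=\frac1{\sqrt2}\mat{I&iI\\I&-iI}
\]
are determined by the context. The matrix $\Lambda$ is unitary and $\Lambda^\dagger J\Lambda=i\Theta$.

Let $a$ and $b$ be the vectors of annihilation operators of the $n$ nominal modes and of the uncertainty modes. We consider systems with $S=I$ and
\begin{equation}\label{H}
H=\frac12\mat{a^\dagger&a^T}M\mat{a\\a^\#}+f(b,b^\#,z,z^\#),\qquad L=\mat{L_a\\L_b},
\end{equation}
where $L_b$ is linear in $b,b^\#$ and
\[
\mat{L_a\\L_a^\#}=N_a\mat{a\\a^\#},\qquad \mat{z\\z^\#}=\hat E\mat{a\\a^\#}.
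\]
The matrices $M=M^\dagger=\Sigma M^\#\Sigma$, $N_a$ and $\hat E$ are known. The vector $z$ has $\ell$ entries, which are divided into blocks $z_1,\dots,z_r$. The perturbation Hamiltonian $f$ is a formally self-adjoint power series in the entries of $z$ and $z^\#$, whose coefficients are operators of the uncertainty modes. Derivatives of $f$ are taken term by term, keeping the order of the remaining factors. We write
\[
w=\Big(\frac{\partial f}{\partial z}\Big)^\#,\qquad f_{zz}=\frac{\partial^2f}{\partial z\,\partial z^T},
\]
and divide $w$ into blocks $w_1,\dots,w_r$ in the same way as $z$.

It will be convenient to use the quadratures
\[
x=\Lambda^\dagger\mat{a\\a^\#},\qquad \zeta=\Lambda^\dagger\mat{z\\z^\#}=Ex,\qquad
u=\Lambda^\dagger\mat{w\\w^\#}=\frac{\partial f}{\partial\zeta}.
\]
The subvectors of $\zeta$ and $u$ which belong to block $j$ are denoted by $\zeta_j$ and $u_j$. With $F=-iJM-\frac12JN_a^\dagger JN_a$, define the real matrices
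\[
A=\Lambda^\dagger F\Lambda,\quad E=\Lambda^\dagger\hat E\Lambda,\quad B=\Theta E^T,\quad
C=\Lambda^\dagger N_a\Lambda,\quad D=\Theta C^T\Theta .
\]
They satisfy $A\Theta+\Theta A^T+D\Theta D^T=0$. Since $[x,x^T]=i\Theta$, the Leibniz rule gives
\begin{equation}\label{comm}
[x,f]=iBu,\qquad [x,u^T]=iB\nabla^2f,
\end{equation}
where $\nabla^2f$ is the Hessian with respect to $\zeta$.

Let $W(t)$ be the vector of quadratures of the vacuum input fields associated with $L_a$, so that $dW\,dW^T=\frac12(I+i\Theta)dt$. Let $\mathcal U_t$ be the adapted unitary evolution of the system and the fields \cite{Par}. We write $x(t)=\mathcal U_t^*x\,\mathcal U_t$, and similarly for other system operators. The output fields are $y(t)=\mathcal U_t^*W(t)\,\mathcal U_t$. Then
\begin{equation}\label{qsde}
dx=(Ax+Bu)dt+D\,dW,\qquad dy=Cx\,dt+dW .
\end{equation}
The evolution after time $s$ does not act on the fields before time $s$. This gives the non-demolition property (e.g., see \cite{BHJ})
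\begin{equation}\label{qnd}
y(s)=\mathcal U_t^*W(s)\,\mathcal U_t\qquad\text{for } s\le t.
\end{equation}

An \emph{uncertainty} consists of a finite number of modes $b$, the operators $L_b$ and $f$, and an initial state of the modes $a,b$. Let $\psi$ be the product of this state, purified if necessary, with the vacuum state of the fields. Second moments are understood as $\ex{XY}=(X^*\psi,Y\psi)$.

We consider only \emph{well posed} systems, as is implicit in \cite{P13}. By this we mean that $\mathcal U_t$ exists, that $x(t)\psi$ and $u(t)\psi$ exist and are locally square integrable, and that (\ref{qsde}) holds in integral form when applied to $\psi$. Whenever a constraint on $f_{zz}$ is imposed, we also require that $\ex{\nabla^2f(t)}$ is locally integrable and that the second relation in (\ref{comm}) holds in expectation.

Write $\av[\phi]=\frac1T\int_0^T\phi(t)dt$. Given $\gamma>0$ and $\delta_1\ge0$, let $\W_1$ be the set of uncertainties which satisfy the QSIQCs
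\begin{equation}\label{iqc}
\limsup_{T\to\infty}\av\Big[\ex{w_j^Tw_j^\#}-\frac1{\gamma^2}\ex{z_j^Tz_j^\#}\Big]\le\delta_1,\qquad j=1,\dots,r.
\end{equation}
Different gain bounds for different blocks can be accommodated by rescaling the $z_j$. Note that no constraint is placed on the oppositely ordered moments $\ex{w_j^\dagger w_j}$. Given also $\delta_2\ge0$, let $\W_2\subset\W_1$ be the set of uncertainties for which, in addition,
\begin{equation}\label{second}
\limsup_{T\to\infty}\frac{\big|\av[\ex{f_{zz}}]\big|^2}{1+\av[\ex{z^Tz^\#}]}\le\delta_2 .
\end{equation}
Here $|\cdot|$ is the Euclidean norm of the entries.

For $\ell=r=1$, condition (\ref{iqc}) is the first QSIQC of \cite{P13}. The second QSIQC of that paper is $\limsup\av[\ex{f_{zz}^*f_{zz}}]\le\delta_2$, which implies (\ref{second}) by the Cauchy--Schwarz inequality. Hence $\W_2$ contains the uncertainties of \cite{P13}. In that paper, the constraints must hold when the modes $b$ are connected to any member of a class of exosystems. We impose them only on the actual interconnection. However, the uncertainties constructed in our proof of necessity satisfy them for every exosystem with locally integrable second moments. Our theorem is therefore valid under either convention.

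\begin{definition}\label{D1}
The system (\ref{H}) is \emph{robustly mean square stable} over a set $\W$ if one constant $c$ satisfies
\[
\limsup_{T\to\infty}\av[\ex{x^Tx}]\le c
\]
for all uncertainties in $\W$. In particular, $c$ does not depend on the initial state.
\end{definition}
Since $x^Tx=a^\dagger a+a^Ta^\#$, this is the quantity which is bounded in \cite{P13}.

\section{Main Results}\label{sec:main}
For $\tau_1,\dots,\tau_r>0$, let $\T$ be the diagonal $2\ell\times2\ell$ matrix which multiplies $z_j$ and $z_j^\#$ by $\tau_j$. It commutes with $\Lambda$ and $\Theta$. Our scaled small gain condition is the following:
\begin{enumerate}
\item The matrix
\begin{equation}\label{hurwitz}
F=-iJM-\tfrac12JN_a^\dagger JN_a\ \text{ is Hurwitz;}
\end{equation}
\item
\begin{equation}\label{sg}
\gamma_*:=\inf_{\T}\big\|\T^{1/2}\hat E(sI-F)^{-1}J\hat E^\dagger\T^{-1/2}\big\|_\infty<\gamma .
\end{equation}
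\end{enumerate}
The transfer function in (\ref{sg}) equals $i\Lambda G(s)\Lambda^\dagger$, where $G(s)=E(sI-A)^{-1}B$, and so it may be replaced by $G(s)$. We will also use the left invertibility condition
\begin{equation}\label{rank}
\operatorname{rank}\,N_a(sI-F)^{-1}J\hat E^\dagger=2\ell\quad\text{for some } s.
\end{equation}
Equivalently, $C(sI-A)^{-1}B$ has full column rank for all but finitely many $s$. Letting $s\to\infty$ shows that (\ref{rank}) holds if $N_aJ\hat E^\dagger$ has full column rank. This is so, for example, if each nominal mode is damped by its own field and the entries of $z$ and $z^\#$ are linearly independent. Finally, we define the number
\[
\delta_*=\frac1{2\gamma^2}\max\Big\{0,\ \max_j\big(z_j^\dagger z_j-z_j^Tz_j^\#\big)\Big\}.
\]
It is zero if the entries of $z$ are linear combinations of annihilation operators.

\begin{theorem}\label{T1}
Consider the uncertain quantum system (\ref{H}), and let $\gamma>0$, $\delta_1>\delta_*$ and $\delta_2\ge0$.
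\begin{enumerate}
\item[(i)] The system is robustly mean square stable over $\W_2$ if and only if (\ref{hurwitz}) and (\ref{sg}) hold.
\item[(ii)] Suppose that (\ref{rank}) holds. Then the system is robustly mean square stable over $\W_1$ if and only if (\ref{hurwitz}) and (\ref{sg}) hold.
\item[(iii)] If (\ref{hurwitz}) holds and $\gamma<\gamma_*$, then $\ex{x(t)^Tx(t)}$ grows at least exponentially for some uncertainty in $\W_2$.
\end{enumerate}
The sufficiency statements in (i) and (ii) hold for every $\delta_1\ge0$.
\end{theorem}

The proof uses five lemmas. Lemmas \ref{L1}--\ref{L3} are needed for sufficiency, and Lemmas \ref{L4} and \ref{L5} for necessity. The first lemma constructs an observer. Its essential feature is that the matrix $\bar B^T\Pi\bar B$ can be prescribed exactly.

\begin{lemma}\label{L1}
Suppose that (\ref{rank}) holds. Then there are real matrices $K$ and $\Phi$ with the following property, where $\bar B=KB$. For every real symmetric $Q>0$ and every $\epsilon>0$, there exist real matrices $Y$, $\Pi>0$ and $A_o$, with $A_o$ Hurwitz, such that
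\begin{equation}\label{obs}
KA-YC=A_oK+\bar B\Phi,\qquad \bar B^T\Pi\bar B=Q,\qquad
2e^T\Pi(A_oe+\bar Bv)\le\epsilon|v|^2
\end{equation}
for all real vectors $e,v$.
\end{lemma}
\noindent{\em Proof:}
Let $\V$ be the largest subspace of $\ker C$ such that $A\V\subset\V+\ran B$. Choose $\Phi$ with $(A-B\Phi)\V\subset\V$, and choose a surjective $K$ with kernel $\V$. Then $\bar A$ and $\bar C$ are well defined by $\bar AK=K(A-B\Phi)$ and $\bar CK=C$. If $Bv\in\V$, then for all large $s$,
\[
0=C(sI-A+B\Phi)^{-1}Bv=C(sI-A)^{-1}B\,\big(I+\Phi(sI-A)^{-1}B\big)^{-1}v,
\]
and (\ref{rank}) gives $v=0$. Hence $\bar B$ is injective.

Define $\V_0=\ker\bar C$ and $\V_{k+1}=\{e\in\V_k:\bar Ae\in\V_k+\ran\bar B\}$. This sequence becomes constant at some index $m$. The preimage of $\V_m$ under $K$ has the two properties which define $\V$. Hence $\V_m=\{0\}$.

We claim that for each $k=m,\dots,0$, there is a $\Pi>0$ with $\bar B^T\Pi\bar B=Q$ such that
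\[
\phi_\Pi(e,v)=2e^T\Pi(\bar Ae+\bar Bv)-\epsilon|v|^2
\]
is negative definite on $\V_k\times\mathbb R^{2\ell}$. We use Finsler's lemma: a quadratic form which is negative definite on the kernel of a linear map $R$ becomes negative definite when a sufficiently large multiple of $|R\,\cdot|^2$ is subtracted.

For $k=m$, any $\Pi>0$ with $\bar B^T\Pi\bar B=Q$ will do, and one exists since $\bar B$ is injective. Suppose that $\Pi$ is suitable for the index $k+1$. Let $R$ be the orthogonal projection with kernel $\V_k+\ran\bar B$, and put
\[
\Pi'=\Pi-\alpha(\bar A^TR+R\bar A)+\beta R .
\]
Since $R\bar B=0$, we have $\bar B^T\Pi'\bar B=Q$. For $e\in\V_k$,
\[
\phi_{\Pi'}(e,v)=\phi_\Pi(e,v)-2\alpha|R\bar Ae|^2,
\]
and $R\bar Ae=0$ exactly when $e\in\V_{k+1}$. Thus a large $\alpha$ makes $\phi_{\Pi'}$ negative definite on $\V_k\times\mathbb R^{2\ell}$, for every $\beta$. The quadratic forms of $\Pi'$ and $\Pi$ agree on $\ker R$, and so a large $\beta$ then makes $\Pi'>0$. This proves the claim.

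Now take the matrix $\Pi$ for $k=0$. For large $\alpha$, the form $\phi_\Pi(e,v)-2\alpha|\bar Ce|^2$ is negative definite. Then $Y=\alpha\Pi^{-1}\bar C^T$ and $A_o=\bar A-Y\bar C$ satisfy (\ref{obs}). Setting $v=0$ gives $A_o^T\Pi+\Pi A_o<0$, and so $A_o$ is Hurwitz.
\hfill$\Box$

\begin{lemma}\label{L2}
Suppose that $B$ is injective. Then for almost all $t$, there is a real symmetric matrix $\Omega(t)$ such that $\im\ex{xu^T}=\frac12B\Omega$. Furthermore, let $A_o$ and $Y$ be real, with $A_o$ Hurwitz, and let
\begin{equation}\label{xhat}
\hat x(t)=\int_0^te^{A_o(t-s)}Y\,dy(s).
\end{equation}
Then $\im\ex{\hat xx^T}=0$ and $\im\ex{\hat xu^T}=0$. Also, $\im\ex{\hat x\hat x^T}$ is bounded in $t$ and independent of the uncertainty.
\end{lemma}
\noindent{\em Proof:}
The quantum It\^o rule applied to (\ref{qsde}) gives
\[
\tfrac{d}{dt}\ex{xx^T}=A\ex{xx^T}+\ex{xx^T}A^T+B\ex{ux^T}+\ex{xu^T}B^T+\tfrac12D(I+i\Theta)D^T .
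\]
This formula involves only inner products of the vectors $x(t)\psi$, $u(t)\psi$ and $W(t)\psi$. It holds because future increments of $W\psi$ are orthogonal to adapted vectors, and it needs no further domain assumption.

Let $\Xi=\im\ex{xu^T}$, so that $\im\ex{ux^T}=-\Xi^T$. We have $\im\ex{xx^T}=\frac12\Theta$ for all $t$, and $A\Theta+\Theta A^T+D\Theta D^T=0$. Taking imaginary parts therefore gives $\Xi B^T=B\Xi^T$. Let $B^+$ be a left inverse of $B$ and put $\Omega=2(B^+\Xi)^T$. Then $\Xi=\frac12B\Omega$, and multiplying this by $B^+$ shows that $\Omega^T=\Omega$.

By (\ref{qnd}),
\[
\hat x(t)=\mathcal U_t^*\Big(\int_0^te^{A_o(t-s)}Y\,dW(s)\Big)\mathcal U_t .
\]
The operators in parentheses act only on the fields, whereas $x$ and $u$ act only on the modes $a,b$. Hence $\ex{\hat xx^T}$ and $\ex{\hat xu^T}$ are real. Finally, the commutation relations of the fields give
$\im\ex{\hat x\hat x^T}=\frac12\int_0^te^{A_os}Y\Theta Y^Te^{A_o^Ts}ds$.
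\hfill$\Box$

\medskip
The next lemma is a dissipation inequality which uses only the operator ordering that occurs in (\ref{iqc}).

\begin{lemma}\label{L3}
Let $\tilde x(t)$ be an adapted vector of symmetric operators which contains $x(t)$ as a subvector and satisfies $d\tilde x=(\tilde A\tilde x+\tilde Bu)dt+\tilde D\,dW$, with fixed real coefficients. Suppose that $\im\ex{\tilde x\tilde x^T}$ is bounded uniformly in $t$ and in the uncertainty, and that $\im\ex{\tilde xu^T}=\frac12\tilde B\Omega$ with $\Omega(t)$ real and symmetric. Suppose also that a real matrix $\tilde P>0$ and a number $\nu>0$ satisfy
\begin{equation}\label{form}
2\tilde x^T\tilde P(\tilde A\tilde x+\tilde Bu)+\gamma^{-2}x^TE^T\T Ex-u^T\T u\le-\nu|x|^2
\end{equation}
when $\tilde x$ and $u$ are replaced by arbitrary real vectors. Then there is a constant $c_0$, independent of the uncertainty, such that for almost all $t$,
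\begin{equation}\label{diss}
\tfrac d{dt}\ex{\tilde x^T\tilde P\tilde x}+\nu\ex{x^Tx}\le c_0
+2\sum_{j=1}^r\tau_j\Big(\ex{w_j^Tw_j^\#}-\gamma^{-2}\ex{z_j^Tz_j^\#}\Big)
+\tr\big(\tilde B^T\tilde P\tilde B\,\Omega\Theta\big).
\end{equation}
\end{lemma}
\noindent{\em Proof:}
Put $v=\tilde B^T\tilde P\tilde x$. The It\^o rule gives
\begin{equation}\label{ito}
\tfrac d{dt}\ex{\tilde x^T\tilde P\tilde x}=\ex{\tilde x^T(\tilde A^T\tilde P+\tilde P\tilde A)\tilde x}+2\re\ex{v^Tu}+\tfrac12\tr(\tilde D^T\tilde P\tilde D).
\end{equation}
The matrix $\Psi=\frac12(I-i\Theta)$ is an orthogonal projection which commutes with $\T$, and
\[
\ex{u^T\T\Psi u}=\sum_j\tau_j\ex{w_j^Tw_j^\#},\qquad
\ex{\zeta^T\T\Psi\zeta}=\sum_j\tau_j\ex{z_j^Tz_j^\#}.
\]
Applying the Cauchy--Schwarz inequality to $\T^{-1/2}\Psi v\psi$ and $\T^{1/2}\Psi u\psi$, we obtain
\begin{align}
2\re\ex{v^Tu}&=4\re\ex{v^T\Psi u}-2\im\ex{v^T\Theta u}\nonumber\\
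&\le2\ex{v^T\T^{-1}\Psi v}+2\ex{u^T\T\Psi u}+\tr(\tilde B^T\tilde P\tilde B\,\Omega\Theta).\label{cs}
\end{align}
The last term was computed from $\im\ex{vu^T}=\frac12\tilde B^T\tilde P\tilde B\,\Omega$.

Next, choosing $u=\T^{-1}\tilde B^T\tilde P\tilde x$ in (\ref{form}) gives an inequality between real symmetric matrices. It implies
\begin{equation}\label{ric}
\ex{\tilde x^T(\tilde A^T\tilde P+\tilde P\tilde A)\tilde x}+\ex{v^T\T^{-1}v}\le-\gamma^{-2}\ex{\zeta^T\T\zeta}-\nu\ex{x^Tx}.
\end{equation}
Since $\T^{\pm1}\Theta$ is antisymmetric, the differences
\[
2\ex{v^T\T^{-1}\Psi v}-\ex{v^T\T^{-1}v},\qquad 2\ex{\zeta^T\T\Psi\zeta}-\ex{\zeta^T\T\zeta}
\]
are fixed linear functions of $\im\ex{\tilde x\tilde x^T}$, and so they are uniformly bounded. Now (\ref{diss}) follows from (\ref{ito}), (\ref{cs}) and (\ref{ric}).
\hfill$\Box$

\medskip
In the next two lemmas, $\|\cdot\|$ denotes the root mean square of a periodic function. If $A$ is Hurwitz and $U$ is periodic, we write $X$ for the periodic solution of $\dot X=AX+BU$, and we put $Z=EX$.

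\begin{lemma}\label{L4}
Suppose that (\ref{hurwitz}) holds and $\gamma_*>0$. Then for every $\sigma>0$, there is a real periodic trigonometric polynomial $U$ such that
\[
\|U\|=1,\qquad \|Z_j\|\ge\gamma_*\big(\|U_j\|-\sigma\big),\quad j=1,\dots,r.
\]
\end{lemma}
\noindent{\em Proof:}
For $\omega\ge0$ and a unit vector $v\in\mathbb C^{2\ell}$, let $k(\omega,v)\in\mathbb R^r$ have the entries $\gamma_*^2|v_j|^2-|(G(i\omega)v)_j|^2$. The closed convex hull of these vectors is compact. Suppose that it does not meet the nonpositive orthant. Then strict separation gives $\tau\ge0$ with $\inf\tau^Tk(\omega,v)>0$, and by boundedness we may take all $\tau_j>0$. It follows that $\|\T^{1/2}G\T^{-1/2}\|_\infty<\gamma_*$, which is a contradiction.

Hence some finite convex combination $\sum_m\alpha_mk(\omega_m,v^{(m)})$ has all of its entries less than $\gamma_*^2\sigma^2$. By continuity, the $\omega_m$ can be taken to be distinct positive rational numbers. Then
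\[
U(t)=\sum_m\sqrt{2\alpha_m}\,\re\big(v^{(m)}e^{i\omega_mt}\big)
\]
satisfies $\|U\|=1$ and $\gamma_*^2\|U_j\|^2\le\|Z_j\|^2+\gamma_*^2\sigma^2$. This implies the result.
\hfill$\Box$

\medskip
We now describe the uncertainties which will be used to prove necessity. Take $r+1$ modes $b_j=(\xi_j+i\eta_j)/\sqrt2$, $j=0,\dots,r$, and $L_b=\sqrt2\,[b_1\ \cdots\ b_r]^T$. Let $g_j,h_j,d_j$ be continuous real vector functions with a common period $T_0$. For $0<\epsilon<1$, let
\begin{equation}\label{fbad}
f=\eta_0+\sum_{j=1}^r\Big(\frac{1-\epsilon}2(\xi_j\eta_j+\eta_j\xi_j)+u_j^T\zeta_j\Big),\qquad
u_j=\epsilon^{3/4}g_j(\xi_0)\xi_j+\epsilon^{1/4}h_j(\xi_0)\eta_j+d_j(\xi_0).
\end{equation}
This Hamiltonian is affine in $z$ and $z^\#$, and so $\nabla^2f=0$. Each mode $b_j$ with $j\ge1$ is a parametric amplifier just below threshold. The mode $b_0$ is a clock: $\xi_0(t)=\xi_0+t$. For each spectral value $\theta$ of $\xi_0$, we obtain a linear quantum system with
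\begin{equation}\label{bdyn}
\begin{aligned}
d\xi_j&=\big(-\epsilon\xi_j+\epsilon^{1/4}h_j(t+\theta)^T\zeta_j\big)dt-\sqrt2\,dW_j',\\
d\eta_j&=\big(-(2-\epsilon)\eta_j-\epsilon^{3/4}g_j(t+\theta)^T\zeta_j\big)dt-\sqrt2\,dW_j'',
\end{aligned}
\end{equation}
where $W_j',W_j''$ are the quadratures of the field which drives $b_j$. Apart from the translation of the clock, the evolution of (\ref{H}) is thus a direct integral over $\theta$ of linear quantum systems with bounded coefficients. It is well posed for every initial state with finite second moments.

\begin{lemma}\label{L5}
Fix $T_0$, a number $\sigma\in(0,\frac12)$, and a bound on $\sup|g_j|$ and $\sup|h_j|$. Suppose that $\gamma\|g_j\|\|h_j\|\le1-2\sigma$. Then for all sufficiently small $\epsilon$, the left side of (\ref{iqc}) for the Hamiltonian (\ref{fbad}) is at most
\[
\delta_*+\|d_j\|^2/\sigma+O(\sqrt\epsilon).
\]
This bound is uniform over $d_j$, over initial states with finite second moments, and over exosystems which supply $z(t)$ with locally integrable second moments.
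\end{lemma}
\noindent{\em Proof:}
We omit the index $j$ and the shift $\theta$. Solving (\ref{bdyn}) gives $u=\Delta\zeta+d+u^0$, where
\begin{equation}\label{Delta}
(\Delta\zeta)(t)=\epsilon g(t)\int_0^te^{-\epsilon(t-s)}h(s)^T\zeta(s)ds
-\epsilon h(t)\int_0^te^{-(2-\epsilon)(t-s)}g(s)^T\zeta(s)ds .
\end{equation}
Here $u^0=\epsilon^{3/4}g\xi^0+\epsilon^{1/4}h\eta^0$, and $\xi^0,\eta^0$ solve (\ref{bdyn}) with $\zeta=0$. The mean squares of $\xi^0$ and $\eta^0$ tend to $1/(2\epsilon)$ and $1/(4-2\epsilon)$. Hence $\limsup_{t\to\infty}\ex{u^{0T}u^0}=O(\sqrt\epsilon)$.

For $\alpha>0$, let $k(\alpha)=T_0/(1-e^{-\alpha T_0})$. Summing over periods gives
\[
\int_0^\infty e^{-\alpha s}|h(t\pm s)|^2ds\le k(\alpha)\|h\|^2,
\]
and the same holds for $g$. By the Cauchy--Schwarz inequality,
\[
\Big|g(t)\int_0^te^{-\alpha(t-s)}h(s)^T\zeta(s)ds\Big|^2\le k(\alpha)\|h\|^2\,|g(t)|^2\int_0^te^{-\alpha(t-s)}|\zeta(s)|^2ds .
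\]
Integrate over $t\in[0,T]$ and exchange the order of integration. Applying the result to both terms of (\ref{Delta}) shows that the gain of $\Delta$ on $L^2[0,T]$ is at most
\[
\epsilon\big(k(\epsilon)+k(2-\epsilon)\big)\|g\|\|h\|=(1+O(\epsilon))\|g\|\|h\|\le(1-\sigma)/\gamma
\]
for small $\epsilon$. This estimate holds for Hilbert space valued inputs, uniformly in $T$ and $\theta$. We may therefore apply it to $\zeta(t)\psi$ for each $\theta$ and integrate over $\theta$. Using $|v+v'|^2\le|v|^2/(1-\sigma)+|v'|^2/\sigma$, we obtain
\[
\limsup_{T\to\infty}\av\big[\ex{u^Tu}-\gamma^{-2}\ex{\zeta^T\zeta}\big]\le2\|d\|^2/\sigma+O(\sqrt\epsilon).
\]
The lemma now follows from the identities
\[
w^Tw^\#=\tfrac12u^Tu+\tfrac\epsilon2\,g^T\Theta h,\qquad
z^Tz^\#=\tfrac12\zeta^T\zeta-\tfrac12\big(z^\dagger z-z^Tz^\#\big).
\]
\hfill$\Box$

\medskip
\noindent{\em Proof of Theorem \ref{T1}.}

\emph{Sufficiency.} The strict bounded real lemma states that if $A$ is Hurwitz and $\|C_0(sI-A)^{-1}B_0\|_\infty<1$, with real data, then $A^TP+PA+PB_0B_0^TP+C_0^TC_0<0$ has a real solution $P>0$, and conversely; e.g., see \cite{ZDG}. We apply it with $B_0=B\T^{-1/2}$ and $C_0=\gamma^{-1}\T^{1/2}E$. Then (\ref{hurwitz}) and (\ref{sg}) give $\T$, $P>0$ and $\nu>0$ such that
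\begin{equation}\label{lmi}
2x^TP(Ax+Bu)+\gamma^{-2}x^TE^T\T Ex-u^T\T u\le-2\nu\big(|x|^2+|u|^2\big)
\end{equation}
for all real vectors $x,u$. Write $m_T=\av[\ex{x^Tx}]$.

First suppose that (\ref{rank}) holds, and consider an uncertainty in $\W_1$. Take $K$ and $\Phi$ from Lemma~\ref{L1}. Choose $\beta$ such that $Q=\beta I-B^TPB>0$, and choose $\epsilon>0$ such that $\epsilon|u+\Phi x|^2\le\nu(|x|^2+|u|^2)$ for all real $x,u$. Let $Y,\Pi,A_o$ be given by Lemma~\ref{L1}, and define $\hat x$ by (\ref{xhat}). By (\ref{qsde}) and (\ref{obs}), the error $e=Kx-\hat x$ satisfies
\[
de=\big(A_oe+\bar B(u+\Phi x)\big)dt+(KD-Y)dW .
\]
Now put
\[
\tilde x=\mat{x\\e},\qquad \tilde A=\mat{A&0\\ \bar B\Phi&A_o},\qquad
\tilde B=\mat{B\\ \bar B},\qquad \tilde P=\mat{P&0\\0&\Pi}.
\]
Adding (\ref{lmi}) to the inequality in (\ref{obs}), with $v=u+\Phi x$, gives (\ref{form}). Since (\ref{rank}) makes $B$ injective, the other hypotheses of Lemma~\ref{L3} follow from Lemma~\ref{L2}. Moreover,
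\[
\tilde B^T\tilde P\tilde B=B^TPB+Q=\beta I .
\]
Since $\Omega$ is symmetric and $\Theta$ is antisymmetric, the last term of (\ref{diss}) vanishes. We integrate (\ref{diss}) over $[0,T]$ and use $\ex{\tilde x^T\tilde P\tilde x}\ge0$ and (\ref{iqc}). This gives
\[
\limsup_{T\to\infty}m_T\le\frac1\nu\Big(c_0+2\delta_1\sum_j\tau_j\Big),
\]
which proves sufficiency in (ii).

Next, consider an uncertainty in $\W_2$, without assuming (\ref{rank}). By (\ref{comm}) and (\ref{lmi}), Lemma~\ref{L3} applies with $\tilde x=x$, $\tilde P=P$ and $\Omega=\ex{\nabla^2f}$. The last term of (\ref{diss}) equals $\frac12\tr\big(B^TPB(\Omega\Theta-\Theta\Omega)\big)$. In terms of the $\ell\times\ell$ blocks of $\Omega$,
\[
\Omega\Theta-\Theta\Omega=\mat{-\Omega_{12}-\Omega_{21}&\Omega_{11}-\Omega_{22}\\ \Omega_{11}-\Omega_{22}&\Omega_{12}+\Omega_{21}},\qquad
2\ex{f_{zz}}=\Omega_{11}-\Omega_{22}-i(\Omega_{12}+\Omega_{21}).
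\]
Hence this term is a fixed real linear function of $\ex{f_{zz}}$. Also, $\ex{z^Tz^\#}$ is at most a constant multiple of $\ex{x^Tx}$. Integrating (\ref{diss}) and using (\ref{iqc}) and (\ref{second}), we find that for all large $T$,
\[
\nu m_T\le c_0+1+2\delta_1\sum_j\tau_j+c_1\sqrt{(1+\delta_2)(1+m_T)},
\]
where $c_1$ is independent of the uncertainty. This bounds $\limsup m_T$ uniformly and proves sufficiency in (i).

\medskip
\emph{Necessity.} Since $\W_2\subset\W_1$, it is enough to consider $\W_2$. If $F$ is not Hurwitz, take $f=0$ and a coherent initial state whose mean lies in a non-decaying mode of $A$. Scaling this mean makes $\limsup m_T$ arbitrarily large. We may therefore assume that (\ref{hurwitz}) holds and $\gamma\le\gamma_*$.

We use the Hamiltonians (\ref{fbad}). For $\lambda\in\{0,\epsilon^2\}$ and a continuous $T_0$-periodic function $V$, define
\[
(\Delta_j^\lambda V)(t)=\epsilon g_j(t)\int_0^\infty e^{-(\epsilon+\lambda)s}(h_j^TV)(t-s)ds
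-\epsilon h_j(t)\int_0^\infty e^{-(2-\epsilon+\lambda)s}(g_j^TV)(t-s)ds .
\]
A periodic function with mean zero has a bounded primitive. Hence integration by parts gives
\begin{equation}\label{avg}
\sup_t\Big|(\Delta_j^\lambda V)(t)-g_j(t)\,\mathcal M_{T_0}[h_j^TV]\Big|\le c_2\,\epsilon\,\sup|g_j|\,\sup|h_j|\,\sup|V|,
\end{equation}
where $c_2$ depends only on $T_0$.

Given a $T_0$-periodic $U$, let $X^\lambda$ be the periodic solution of $\dot X^\lambda=(A-\lambda I)X^\lambda+BU$, and let $Z^\lambda=EX^\lambda$. Suppose that for some $\rho>0$,
\begin{equation}\label{loop}
\rho U_j=\rho\Delta_j^\lambda Z_j^\lambda+d_j,\qquad j=1,\dots,r,
\end{equation}
where either $\lambda=0$ or all $d_j=0$. Then for each $\theta$, the equations for the means in (\ref{qsde}), (\ref{bdyn}) have a solution $e^{\lambda t}\mu(t+\theta)$. Here $\mu$ is a periodic function, independent of $\theta$, whose $x$ component is $\rho X^\lambda$. Choose the initial state in which $\xi_0$ has a Gaussian wave function $\varphi(\theta)$ and, for each $\theta$, the other modes are in the coherent state with mean $\mu(\theta)$. Then
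\begin{equation}\label{lower}
\ex{x(t)^Tx(t)}\ge\rho^2e^{2\lambda t}\int|\varphi(\theta)|^2\,|X^\lambda(t+\theta)|^2d\theta .
\end{equation}

Now fix $\sigma\in(0,\frac12)$, take $U$ from Lemma~\ref{L4}, and let $\lambda=0$. Put
\[
h_j=\frac{Z_j}{\|Z_j\|},\qquad g_j=\frac{(1-2\sigma)U_j}{\max\{\gamma\|U_j\|,\|Z_j\|\}},
\]
with $g_j=h_j=0$ if $Z_j=0$. Then $\gamma\|g_j\|\|h_j\|\le1-2\sigma$. Since $\|Z_j\|/\gamma\ge\|U_j\|-\sigma$, we also have
\[
\big\|U_j-\|Z_j\|g_j\big\|=\|U_j\|-(1-2\sigma)\min\{\|U_j\|,\|Z_j\|/\gamma\}\le3\sigma .
\]
By (\ref{avg}), it follows that $\|U_j-\Delta_j^0Z_j\|\le4\sigma$ for small $\epsilon$. Define
\[
\rho^2=\frac{\delta_1-\delta_*}{32\sigma},\qquad d_j=\rho\,(U_j-\Delta_j^0Z_j).
\]
Then (\ref{loop}) holds and $\|d_j\|^2/\sigma\le(\delta_1-\delta_*)/2$. By Lemma~\ref{L5}, the uncertainty belongs to $\W_2$ for small $\epsilon$, and (\ref{lower}) gives $\limsup m_T\ge\rho^2\|X\|^2$. Lemma~\ref{L4} implies $\|EX\|\ge\gamma_*(1-\sigma\sqrt r)$. Hence $\rho^2\|X\|^2\to\infty$ as $\sigma\to0$, and no constant $c$ satisfies Definition~\ref{D1}. This completes the proof of (i) and (ii).

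\medskip
\emph{Exponential growth.} Suppose that $\gamma<\gamma_*$. Apply Lemma~\ref{L4} along a sequence $\sigma\to0$ for which every $\|U_j\|$ converges. Replace by zero those blocks $U_j$ whose norms tend to zero. Since $\|G\|_\infty<\infty$, the resulting change in $Z$ tends to zero. A sufficiently late member of the sequence is then a nonzero $U$ such that, for each $j$, either $U_j=0$ or $\|Z_j\|>\gamma\|U_j\|$. Fix this $U$, and choose a new $\sigma\in(0,\frac12)$ with $\gamma\|U_j\|<(1-2\sigma)\|Z_j\|$ for all of its nonzero blocks.

Let $\lambda=\epsilon^2$, $\rho=1$ and $d_j=0$. If $U_j=0$, take $g_j=h_j=0$. Otherwise, take $h_j=Z_j/\|Z_j\|^2$ and regard (\ref{loop}) as an equation for $g_j$. The map $g_j\mapsto\Delta_j^\lambda Z_j^\lambda$ is linear on the space of continuous $T_0$-periodic functions. As $\epsilon\to0$, we have $Z^\lambda\to Z$ uniformly, and so (\ref{avg}) shows that this map tends to the identity in operator norm. Hence (\ref{loop}) has a solution $g_j$ for small $\epsilon$, and $g_j\to U_j$ uniformly. In particular, $\gamma\|g_j\|\|h_j\|\le1-2\sigma$ for small $\epsilon$, and Lemma~\ref{L5} shows that the uncertainty belongs to $\W_2$. Since $X^\lambda\ne0$ and $|\varphi|^2$ is bounded below on $[0,T_0]$, the right side of (\ref{lower}) is at least a positive constant times $e^{2\lambda t}$. This proves (iii).
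\hfill$\Box$

\medskip
Note that the left side of (\ref{lmi}) is linear in $P$ and $\tau_1,\dots,\tau_r$. Hence (\ref{hurwitz}) and (\ref{sg}) can be tested by solving a linear matrix inequality.

\section{Illustrative Examples}\label{sec:examples}
In this section $\ell=r=1$, so that no scaling is needed and $\gamma_*=\|G\|_\infty$. We write $a_k=(q_k+ip_k)/\sqrt2$.

\subsection{Comparison with the scalar small gain condition}
Let $\tilde E$ be the first row of $\hat E$. The condition of \cite[Theorem~1]{P13} consists of (\ref{hurwitz}) and
\begin{equation}\label{old}
\big\|\tilde E^\#\Sigma(sI-F)^{-1}J\Sigma\tilde E^T\big\|_\infty<\gamma/2 .
\end{equation}
The transfer function in (\ref{old}) is the $(2,2)$ entry of $i\Lambda G\Lambda^\dagger$.

Consider two modes with $M=\diag(1,-1,1,-1)$, $L_a=\sqrt2\,a$ and $z=(q_1+iq_2)/\sqrt2$. The eigenvalues of $F$ are $-1\pm i$, and
\[
G(s)=\frac1{(s+1)^2+1}\mat{-1&0\\0&1},\qquad
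\Lambda G(s)\Lambda^\dagger=\frac{-1}{(s+1)^2+1}\mat{0&1\\1&0}.
\]
Thus (\ref{old}) holds for every $\gamma>0$. The Hamiltonian $f=-3zz^*$ has $ww^*=9zz^*$ and $f_{zz}=0$. It therefore satisfies both QSIQCs of \cite{P13} with $\gamma=1/3$ and $\delta_1=\delta_2=0$. However,
\[
\frac d{dt}\mat{\ex{q_1}\\ \ex{p_1}}=\mat{-1&1\\2&-1}\mat{\ex{q_1}\\ \ex{p_1}},
\]
and this matrix has the eigenvalue $\sqrt2-1>0$. Hence (\ref{hurwitz}) and (\ref{old}) do not imply robust stability. Theorem~\ref{T1} gives the exact threshold $\gamma_*=1/2$.

The proof in \cite{P13} requires a solution $P>0$ of
\begin{equation}\label{oldric}
F^\dagger P+PF+4PJ\Sigma\tilde E^T\tilde E^\#\Sigma JP+\gamma^{-2}\Sigma\tilde E^T\tilde E^\#\Sigma<0
\end{equation}
with the structure $P=\Sigma P^\#\Sigma$, and (\ref{old}) does not guarantee this structure. Suppose that such a solution does exist. Apply the map $X\mapsto\Sigma X^\#\Sigma$ to (\ref{oldric}) and add the result to (\ref{oldric}). With $P'=2P$, this gives
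\[
F^\dagger P'+P'F+P'J\hat E^\dagger\hat EJP'+\gamma^{-2}\hat E^\dagger\hat E<0 .
\]
By the strict bounded real lemma, (\ref{hurwitz}) and (\ref{sg}) hold. Thus Theorem~\ref{T1} applies whenever the argument of \cite{P13} does.

\subsection{The left invertibility condition}
We next show that part (ii) of Theorem~\ref{T1} becomes false if (\ref{rank}) is deleted. Consider one mode with $M=0$, $L_a=\sqrt2\,a$ and $z=q$. Then $F=-I$ and $G=0$, so that (\ref{hurwitz}) and (\ref{sg}) hold for every $\gamma>0$. Since $\hat E$ has rank one, (\ref{rank}) fails. Given $\delta_1>0$ and parameters $k,\kappa>0$, take the vacuum initial state and
\[
f=\alpha\big(b\sin(kz)+b^*\sin(kz^*)\big),\qquad L_b=\sqrt\kappa\,b,\qquad \alpha^2=\frac{\kappa\sqrt{\delta_1}}{2k}.
\]
Since the annihilation noise vanishes on $\psi$, we have $\frac d{dt}b\psi=-\frac\kappa2b\psi-i\alpha\sin(kq)\psi$. Hence $\ex{b^*b}\le4\alpha^2/\kappa^2$. Also $w^*=\alpha k\,b\cos(kq)$, and so $\ex{ww^*}\le4\alpha^4k^2/\kappa^2=\delta_1$. Thus this uncertainty belongs to $\W_1$.

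The operators $q$ and $\xi=b+b^*$ commute with $f$. They evolve as independent stationary classical Gaussian processes, with mean zero and covariances $\frac12e^{-|t|}$ and $e^{-\kappa|t|/2}$. Moreover,
\[
p(t)=p^0(t)-\alpha k\int_0^te^{-(t-s)}\cos(kq(s))\,\xi(s)\,ds,
\]
where $p^0$ is the solution for $f=0$. The two terms are orthogonal because $\xi$ has mean zero. Put $\phi(s)=\ex{\cos(kq(s))\cos(kq(0))}$. This function is bounded, continuous and independent of $\kappa$, and $\phi(0)=\frac12(1+e^{-k^2})$. We obtain
\[
\lim_{t\to\infty}\ex{p(t)^2}\ge\frac{\kappa k\sqrt{\delta_1}}2\int_0^\infty e^{-(1+\kappa/2)s}\phi(s)\,ds .
\]
As $\kappa\to\infty$, the right side tends to $k\sqrt{\delta_1}\,\phi(0)\ge k\sqrt{\delta_1}/2$. Since $k$ is arbitrary, the system is not robustly mean square stable over $\W_1$.

\subsection{An optical parametric amplifier}
In the OPA model of \cite{P13}, the fundamental mode $a$ is the nominal system and the second harmonic mode $b$ is the uncertainty. The nominal data are
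\[
M=\mat{0&-i\chi\bar b\\ i\chi\bar b^*&0},\qquad N_a=\sqrt{\kappa_a}\,I,\qquad \hat E=I,\qquad
F=\mat{-\kappa_a/2&-\chi\bar b\\-\chi\bar b^*&-\kappa_a/2}.
\]
Here $\chi$ is the strength of the nonlinearity, $\kappa_a,\kappa_b$ are the decay rates, and $\bar a,\bar b$ are the steady state amplitudes. The gain bound used there for the uncertainty is $1/\gamma=8\chi^2|\bar a|^2/\kappa_b$.

The matrix $F$ is Hermitian, with eigenvalues $-\kappa_a/2\pm\chi|\bar b|$. When it is Hurwitz, we therefore have $\gamma_*=2/(\kappa_a-2\chi|\bar b|)$. Hence (\ref{hurwitz}) and (\ref{sg}) are together equivalent to
\begin{equation}\label{opa}
\frac{16\chi^2|\bar a|^2}{\kappa_b}+2\chi|\bar b|<\kappa_a .
\end{equation}
The condition obtained in \cite{P13} is
\[
\frac{32\chi^2|\bar a|^2}{\kappa_b}+\frac{4\chi^2|\bar b|^2}{\kappa_a}<\kappa_a .
\]
Thus the admissible range of $|\bar a|^2$ is enlarged by the factor $2\kappa_a/(\kappa_a+2\chi|\bar b|)$, which lies in $(1,2]$.

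In this example, $\delta_*=0$ and (\ref{rank}) holds. Hence (\ref{opa}) guarantees stability for every well posed nonlinear dynamic uncertainty with this gain bound, whatever the size of its second derivative. For any $\delta_1>0$, no weaker condition guarantees robust stability over this class.

\section{Conclusions}\label{sec:conclusions}
We have shown that a scaled small gain condition gives the exact robust mean square stability margin for well posed quantum systems with structured nonlinear dynamic uncertainties, when the offset in the QSIQCs exceeds $\delta_*$. This corrects and extends the main theorem of \cite{P13}. In general, only the weak constraint (\ref{second}) on the second derivative of the perturbation Hamiltonian is required. Under the left invertibility condition (\ref{rank}), no such constraint is required. Our example in which a constraint is indispensable has $z=z^*$. We have not decided whether one can be needed when (\ref{rank}) fails but the entries of $z$ and $z^\#$ are linearly independent.

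\end{document}
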